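# Two-Regime Stochastic Switching Games with Small Costs: Curvature Flow and Minimal Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-regime nonzero-sum switching game of Li and Ludkovski when the factor $X$ is a smooth nondegenerate diffusion in dimension $d\ge2$ and switching costs are of order $\varepsilon^2$. We compute the best response to a smooth compact switching boundary and show that, as $\varepsilon\to0$, best-response iteration follows a geometric flow. If the two players have the same cost-to-gain ratio to leading order, this is a mean curvature flow with drift and forcing. Every smooth compact limit of equilibrium boundaries is then stationary for the flow. Conversely, every nondegenerate stationary compact boundary, stable or not, generates an exact pure Markov Nash equilibrium for all small $\varepsilon$. If instead the two ratios cross transversally along a compact hypersurface, we construct an equilibrium in which each player holds the side where her ratio is lower. For identical firms and Brownian motion on a sphere of dimension $3\le d\le7$ with a generic metric, the smooth limit boundaries are exactly the closed embedded minimal hypersurfaces, and the number of equilibria tends to infinity.

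## 1. Introduction

A firm that has lost the lead in a market can often buy it back. Whether this pays depends on how soon the rival will do the same. When market conditions are described by one number, each firm's policy is a threshold. When several factors matter, each policy is a region, and the two regions must be found together.

Li and Ludkovski [LL] model this competition as a nonzero-sum switching game driven by a scalar diffusion. They prove a verification theorem for threshold equilibria, obtain existence in a symmetric two-regime case, and compute equilibria by alternating best responses. They close with two questions: what the best response to a switching curve looks like when the state is multi-dimensional, and which other tractable equilibria exist.

We answer both for two regimes, smooth data, compact switching boundaries and costs of order $\varepsilon^2$. The two switching regions are then separated by a gap of width of order $\varepsilon$, whose limit we call the *frontier*.

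- One round of best responses moves the frontier by order $\varepsilon$, in favor of the player with the lower cost-to-gain ratio. If the ratios agree to leading order, the displacement is of order $\varepsilon^2$ and is driven by mean curvature (Proposition 3.3). The iteration follows the resulting flow (Theorem 4.2).
- Smooth frontiers of equilibria are stationary for this flow. Under a nondegeneracy condition when the ratios agree, and a sign condition when they do not, every stationary frontier carries an exact equilibrium (Theorem 3.4).

The existence statement is the main result. It does not follow from monotonicity: the extremal equilibria are the trivial ones in which one firm always leads, and a stationary frontier may repel the iteration. We construct an equilibrium to all orders in $\varepsilon$ and then correct it. The key step is to invert the linearized equilibrium equation. To leading order, a best response multiplies a perturbation of scaled frequency $\xi$ by $\xi/\sinh\xi$. It therefore damps high frequencies, while low frequencies are governed by the Jacobi operator of the frontier.

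Explicit solutions of nonzero-sum timing and impulse games are mostly one-dimensional [ABCCV, DF, DFM], as are the existence theorems for randomized equilibria in [CS, DGM]. The monotone methods of [BF, CL] give equilibria of stopping games in any dimension, but do not describe their shape. Our reduction to a stopping problem by taking differences of values parallels [DF].

On the geometric side, Kohn and Serfaty [KS] designed a zero-sum game whose value approximates curvature flow. McAlister and Burns [MB] obtain curvature flow from myopic best responses in spatially structured games, and relate Nash equilibria to minimal surfaces. In our game there are two forward-looking players, and the geometry is that of the state space of $X$. Our convergence proof follows the barrier method for monotone schemes [MBO, E, BS, BN]. The existence theorem is a counterpart of the Pacard–Ritoré theorem for the Allen–Cahn equation [PR], and the linearization of a single obstacle problem is as in [S, SS].

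## 2. Problem Formulation

Let $\mathcal D$ be a connected smooth manifold without boundary, of dimension $d\ge2$, for instance $\mathbb R^d$. Let $X$ be a non-explosive diffusion on $\mathcal D$ with smooth elliptic generator. We use the inverse diffusion matrix as a Riemannian metric, so that the generator is
$$\mathcal L=\tfrac12\Delta+\mu\cdot\nabla .$$
Distances, normals and curvatures refer to this metric.

The regime $M_t$ takes values in $\{-1,+1\}$, as in [LL, Section 3.5]. Player 1 *leads* when $M_t=+1$ and Player 2 leads otherwise. Throughout, $\{i,j\}=\{1,2\}$. Leading raises the profit rate of player $i$ by $\pi^i(X_t)$. When she trails, she may take the lead by paying $K^i(X_t)$. With discount rate $r>0$ and switching times $\sigma^i_n$, her payoff is
$$J^i=\mathbb E\Big[\int_0^\infty e^{-rt}\pi^i(X_t)\mathbf 1_{\{i\text{ leads at }t\}}\,dt-\sum_n e^{-r\sigma^i_n}K^i(X_{\sigma^i_n})\Big].$$

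**Assumption 2.1.** The costs are
$$K^i=\varepsilon^2k^i,\qquad k^i=\pi^i(\ell^i+\varepsilon\lambda^i)^2,$$
where $\pi^i>0$, $\ell^i>0$ and $\lambda^i$ are smooth. Uniformly in small $\varepsilon$, the functions $\pi^i,k^i$ are bounded and bounded away from zero, and $\mathcal Lk^i$ is bounded.

The bounds are automatic if $\mathcal D$ is compact. We always take $\varepsilon$ so small that $q^i:=\pi^i+(\mathcal L-r)K^i$ is positive.

The game is *balanced* if $\ell^1\equiv\ell^2=:\ell$. We set $\alpha=2$ in this case and $\alpha=1$ otherwise. Identical firms give a balanced game.

### 2.1 Strategies and Nash Equilibrium

For a closed set $\Gamma$ let $\tau_\Gamma=\inf\{t>0:X_t\in\Gamma\}$. A player who uses $\Gamma$ switches, whenever she trails, at the next such hitting time. A set is *polar* if it is almost surely never hit at a positive time. Removing from $\Gamma$ its largest relatively open polar part does not change $\tau_\Gamma$. We always do this, and call the result a *switching region*.

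Against a switching region, a player may use any sequence of stopping times for which the switches do not accumulate in finite time.

**Definition 2.2.** A switching region $\Gamma^i$ is a *best response* to $\Gamma^j$ if it is admissible in this sense and maximizes $J^i$ over all admissible sequences, from every initial state $(x,m)$. A pair of mutual best responses is a *Markov Nash equilibrium* (MNE).

### 2.2 Territories and Frontiers

A *territory* is a closed smooth domain $N\subset\mathcal D$, not necessarily connected or compact, whose boundary is compact and nonempty. Let $\nu$ be its outward unit normal and $\kappa=\operatorname{div}_{\partial N}\nu$ its mean curvature. The *speed* of $N$ when held by player $j$ is the following function on $\partial N$:
$$v^j(N)=\begin{cases}\ell^i-\ell^j,&\alpha=1,\\[2pt] \lambda^i-\lambda^j-\dfrac{\ell^2}{3}\,(\kappa+Z\cdot\nu),&\alpha=2,\end{cases}\qquad Z:=2\mu+\nabla\log(\ell^3\pi^1\pi^2).\tag{2.1}$$
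If $N^1,N^2$ are the two sides of a common boundary, then $v^1(N^1)=-v^2(N^2)$.

**Definition 2.3.** Let $N^1,N^2$ be complementary territories with boundary $\Sigma$. Then $\Sigma$ is a *limit frontier* if along some sequence $\varepsilon\to0$ there are MNEs with the following property. For every $\delta>0$, eventually $\Gamma^i\supset\{x\in N^i:\operatorname{dist}(x,\Sigma)\ge\delta\}$ for $i=1,2$.

## 3. Constructing an Equilibrium

### 3.1 Building Block

The best response is the contact set of an obstacle problem. The function $y$ below is the loss from switching immediately.

**Proposition 3.1.** *For each closed $B\subset\mathcal D$ and each player $i$ there is a bounded function $y\ge0$ with the following properties. Let $\mathcal C^i(B)$ be the closure of $\{x\notin B:y(x)=0\}$.*

*(i) Off $B$, $y$ belongs to $W^{2,p}_{loc}$ for all $p<\infty$, solves $(\mathcal L-r)y=q^i\mathbf 1_{\{y>0\}}$, and satisfies*
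$$y(x)=\sup_\tau\mathbb E_x\Big[e^{-r\tau_B}K^i(X_{\tau_B})\mathbf 1_{\{\tau_B\le\tau\}}-\int_0^{\tau\wedge\tau_B}e^{-rt}q^i(X_t)\,dt\Big].\tag{3.1}$$

*(ii) The set $\mathcal C^i(B)\cap B$ is polar. If $B\subset B'$, then $\mathcal C^i(B')\subset\mathcal C^i(B)$.*

*(iii) The set $\mathcal C^i(B)$ defines a best response to $B$. Every best response $\Gamma$ satisfies $\operatorname{int}\mathcal C^i(B)\subset\Gamma\subset\mathcal C^i(B)$.*

The proof is in Appendix A. By (ii) and (iii), if one switching region is a best response to another, neither meets the interior of the other. Also $(\mathcal D,\emptyset)$ and $(\emptyset,\mathcal D)$ are MNEs.

### 3.2 Best Response to a Smooth Frontier

Fix a territory $N$ held by player $j$, and let $\Sigma=\partial N$. Near $\Sigma$ we use coordinates $(x,s)\in\Sigma\times[-s_0,s_0]$, where $s$ is the signed distance, positive outside $N$. For a function $h$ on $\Sigma$, the set $\{s\le h\}$ is $N$ with its boundary moved to the graph of $h$, and $\{s\ge h\}$ is the complementary territory. We say that a set $F$ *equals $\{s\ge h\}$ up to $\delta$* if
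$$\{s\ge h+\delta\}\subset F\subset\{s\ge h-\delta\}.$$

We consider the response of player $i$ to $\{s\le h\}$ and omit the index $i$. Given $w>0$ on $\Sigma$ and $Y$ on $\Sigma\times[0,1]$, set
$$\bar y=\varepsilon^2Y(x,z),\qquad z=\frac{s-h(x)}{\varepsilon w(x)},$$
with $\bar y=0$ for $z\ge1$. We impose
$$Y(x,0)=k(x,h(x)),\qquad Y(x,1)=Y_z(x,1)=0.\tag{3.2}$$
On the strip $0\le z\le1$ the residual is
$$P:=(\mathcal L-r)\bar y-q=\frac{\gamma_hY_{zz}}{2w^2}-\pi(x,h)+\varepsilon E,\qquad \gamma_h=1+|\nabla h|^2.\tag{3.3}$$
Here $|\nabla h|$ is computed at $(x,h(x))$. The term $E$ is a smooth function of $\varepsilon,x,z$ and of $h,w,Y$ and their derivatives up to order two.

**Lemma 3.2.** *Suppose $|h|\le s_0/2$ and $h,w,1/w,Y$ lie in a fixed bounded subset of $C^2$. There are $c,C>0$ such that, if (3.2) holds, $|P|\le\delta$ and $\delta,\varepsilon\le c$, then $\mathcal C^i(\{s\le h\})$ equals $\{s\ge h+\varepsilon w\}$ up to $C\varepsilon\delta$. Moreover $|y-\bar y|\le C\varepsilon^2\delta$ on $\{s>h\}$.*

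*Proof.* By (3.3), $Y_{zz}$ is bounded below by a positive constant, so $Y>0$ for $z<1$. Replace $w$ by $(1+\theta)w$, keep $Y$, and call the resulting $C^{1,1}$ function $\bar y_\theta$. Its residual satisfies
$$\partial_\theta P=-\frac{\gamma_hY_{zz}}{(1+\theta)^3w^2}+O(\varepsilon)\le-c_1<0,\qquad|\theta|\le\tfrac12 .$$
Take $\theta=\delta/c_1$. Then $(\mathcal L-r)\bar y_\theta\le q$ a.e. on $\{s>h\}$, and Itô's formula in (3.1) gives $y\le\bar y_\theta$.

Likewise $(\mathcal L-r)\bar y_{-\theta}\ge q$ where $\bar y_{-\theta}>0$. Stopping in (3.1) when $\bar y_{-\theta}(X)$ vanishes gives $y\ge\bar y_{-\theta}$. Both claims follow. ∎

The equation $P=0$ with (3.2) has a formal solution $w=\sum\varepsilon^nw_n$, $Y=\sum\varepsilon^nY_n$, defined for all $z$. At order zero,
$$w_0=\ell\sqrt{\gamma_h},\qquad Y_0=\pi\ell^2(1-z)^2,$$
with $\pi,\ell$ evaluated at $(x,h(x))$. At order $n\ge1$, integrating twice from $z=1$ gives
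$$Y_n=2\pi w_0w_n(1-z)^2/\gamma_h+\text{known terms},$$
and the condition at $z=0$ determines $w_n$. Each $w_n$ is a smooth function of $x$ and finitely many derivatives of $h$.

Write $R^i[h]=h+\varepsilon w$ for this series and $R^i_n[h]$ for its truncation after $\varepsilon^n$. For $h$ in a bounded subset of $C^\infty$ with $|h|\le s_0/2$, Lemma 3.2 gives
$$\mathcal C^i(\{s\le h\})\ \text{ equals }\ \{s\ge R^i_n[h]\}\ \text{ up to }O(\varepsilon^{n+1}).\tag{3.4}$$
Reversing $s$ gives the series $R^j[h]$ for the response of player $j$ to $\{s\ge h\}$.

**Proposition 3.3.** *(i) Every best response of player $i$ to $N$ equals $\{s\ge\varepsilon w^i\}$ up to $O(\varepsilon^3)$, where*
$$w^i=\ell^i+\varepsilon\lambda^i-\frac{\varepsilon(\ell^i)^2}{6}\big(\kappa+2\mu\cdot\nu+2\partial_\nu\log\pi^i\big).\tag{3.5}$$

*(ii) Let $\Gamma^j\supset N$, let $\Gamma^i$ be a best response to $\Gamma^j$, and let $\tilde\Gamma^j$ be a best response to $\Gamma^i$. Then*
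$$\tilde\Gamma^j\supset\{s\le\varepsilon^\alpha(v^j(N)-C\varepsilon)\}.$$
*The constants are uniform over compact smooth families of territories.*

*Proof.* For $h=0$ we have $2\mathcal Ls=\kappa+2\mu\cdot\nu$ on $\Sigma$, so $P=0$ reads
$$Y_{zz}+\varepsilon w(\kappa+2\mu\cdot\nu)Y_z=2w^2(\pi+\varepsilon wz\,\partial_\nu\pi)+O(\varepsilon^2).$$
Multiply by $z$ and integrate over $[0,1]$. Since $\int zY_{zz}=k$ and $\int zY_z=-\pi\ell^2/3+O(\varepsilon)$, we get
$$k-\tfrac13\varepsilon\pi\ell^3(\kappa+2\mu\cdot\nu)=\pi w^2+\tfrac23\varepsilon\ell^3\partial_\nu\pi+O(\varepsilon^2).$$
This gives (3.5), and (i) follows from (3.4) and Proposition 3.1(iii).

For the reply of player $j$, the signs of $\kappa$ and $\nu$ are reversed, and the leading term is evaluated at $s=\varepsilon w^i$. The width is $\varepsilon w^j$, with
$$w^j=\ell^j+\varepsilon\ell^i\partial_\nu\ell^j+\varepsilon\lambda^j+\frac{\varepsilon(\ell^j)^2}{6}\big(\kappa+2\mu\cdot\nu+2\partial_\nu\log\pi^j\big)+O(\varepsilon^2).$$
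Subtracting gives
$$R^jR^i[0]=\varepsilon^\alpha v^j(N)+O(\varepsilon^{\alpha+1}).\tag{3.6}$$
By Proposition 3.1, $\Gamma^i\subset\mathcal C^i(N)\subset A:=\{s\ge\varepsilon w^i-C\varepsilon^3\}$. Hence $\tilde\Gamma^j\supset\operatorname{int}\mathcal C^j(A)$, and (ii) follows from (3.4) and (3.6). ∎

### 3.3 Equilibrium Frontiers

Let $N^1,N^2$ be complementary territories with boundary $\Sigma$. Take $s>0$ inside $N^1$ and $\nu=\nabla s$. Call $\Sigma$ *stationary* if $v^2(N^2)\equiv0$, and in that case define
$$\mathcal J\eta=\frac{d}{d\theta}\Big|_{\theta=0}v^2(\{s\le\theta\eta\}),\qquad\eta\in C^\infty(\Sigma).$$
If $\alpha=1$, then $\mathcal J$ is multiplication by $\partial_\nu(\ell^1-\ell^2)$. If $\alpha=2$, it is the Jacobi operator
$$\mathcal J=\frac{\ell^2}{3}\Big[\Delta_\Sigma+Z\cdot\nabla_\Sigma+|\mathrm{II}|^2+\operatorname{Ric}(\nu,\nu)-\nu\cdot\nabla_\nu Z+3\partial_\nu\Big(\frac{\lambda^1-\lambda^2}{\ell^2}\Big)\Big],\tag{3.7}$$
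where $\mathrm{II}$ is the second fundamental form of $\Sigma$.

**Theorem 3.4 (Equilibrium frontiers).** *Let Assumption 2.1 hold, and let $\Sigma$ be the common boundary of complementary territories.*

*(i) If $\Sigma$ is a limit frontier, then it is stationary.*

*(ii) Let $\Sigma$ be stationary, and suppose that either*

- *$\alpha=2$ and $\ker\mathcal J=\{0\}$, or*
- *$\alpha=1$ and $\partial_\nu(\ell^1-\ell^2)<0$ on $\Sigma$.*

*Then for every sufficiently small $\varepsilon$ the game has an MNE*
$$\Gamma^1=\{s\ge a_\varepsilon\},\qquad\Gamma^2=\{s\le b_\varepsilon\},\qquad a_\varepsilon,b_\varepsilon\in C^\infty(\Sigma).$$
*Uniformly on $\Sigma$, $b_\varepsilon=O(\varepsilon)$ and $a_\varepsilon-b_\varepsilon=\varepsilon\ell^1+O(\varepsilon^2)$. In particular $\Sigma$ is a limit frontier.*

Part (i) is proved in Section 4 and part (ii) in Appendix B. For $\alpha=2$, no sign is required of the spectrum of $\mathcal J$.

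*Remark.* Suppose $\alpha=2$ and $X$ is reversible, with $\mu=\frac12\nabla\log\rho$. By the first variation formula, the stationary frontiers are the critical points of
$$\int_\Sigma\rho\,\ell^3\pi^1\pi^2\;-\;3\int_{N^1}\rho\,\ell\,\pi^1\pi^2(\lambda^2-\lambda^1).$$
If $N^1$ is not compact, the second integral is taken relative to a reference territory.

## 4. Best-response Iteration

Following [LL, Section 4.1], start from a switching region $\Gamma^1_0$ independent of $\varepsilon$. Let $\Gamma^2_n$ be any best response to $\Gamma^1_n$, and $\Gamma^1_{n+1}$ any best response to $\Gamma^2_n$.

A *subflow* for player $i$ is a smooth family of territories $(N_t)_{t_0\le t\le t_1}$ whose outward normal velocity is everywhere strictly less than $v^i(N_t)$.

**Lemma 4.1.** *For a subflow and small $\varepsilon$, the inclusion $\Gamma^i_n\supset N_t$ implies $\Gamma^i_{n+1}\supset N_{t+\varepsilon^\alpha}$ whenever both times lie in $[t_0,t_1]$. It suffices that the velocity be at most $v^i(N_t)-C\varepsilon$, with $C$ uniform over compact smooth families.*

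*Proof.* The boundary of $N_{t+\varepsilon^\alpha}$ is a normal graph over $\partial N_t$. Its height is $\varepsilon^\alpha$ times the velocity, up to $O(\varepsilon^{2\alpha})$. Apply Proposition 3.3(ii). ∎

To describe the flow after singularities we use De Giorgi's minimal barriers. Their relation to level-set solutions is discussed in [BN, BS]. A family of sets $(G_t)_{t\ge0}$ is a *barrier* for player $i$ if $N_{t_0}\subset G_{t_0}$ implies $N_{t_1}\subset G_{t_1}$ for each of her subflows consisting of compact territories. Intersections of barriers are barriers. Let $G^1,G^2$ be the smallest barriers for the two players with $G^1_0\supset\operatorname{int}\Gamma^1_0$ and $G^2_0\supset\mathcal D\setminus\Gamma^1_0$.

**Theorem 4.2.** *Let Assumption 2.1 hold.*

*(i) Let $(N^1_t)_{0\le t\le T}$ be a smooth family of territories with normal velocity $v^1(N^1_t)$, and let $N^2_t$ be the complementary territories. If $\Gamma^1_0=N^1_0$, then for small $\varepsilon$ and all $t=n\varepsilon^\alpha\le T$, the set $\Gamma^i_n$ agrees with $N^i_t$ outside the $C\varepsilon$-neighborhood of $\partial N^1_t$.*

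*(ii) For any $\Gamma^1_0$ and any $t\ge0$, each compact subset of $G^i_t$ lies in $\Gamma^i_{\lfloor t/\varepsilon^\alpha\rfloor}$ for all small $\varepsilon$.*

*Proof.* (i) Shrink $N^i_t$ by the distance $\delta(t)=C_2\varepsilon e^{(C_1+1)t}$. This lowers its velocity by $\delta'$, and changes its speed $v^i$ by at most $C_1\delta$ for a suitable $C_1$. The new family therefore has velocity at most $v^i-C_2\varepsilon$.

For large $C_2$ it starts inside $\Gamma^i_0$, by Proposition 3.3(i) when $i=2$. By Lemma 4.1 it stays inside $\Gamma^i_n$. The opposite inclusions hold because neither region meets the interior of the other.

(ii) Let $O^i_t$ be the open set of points having a neighborhood that lies in $\Gamma^i_{\lfloor t/\varepsilon^\alpha\rfloor}$ for all small $\varepsilon$. Clearly $O^1_0\supset\operatorname{int}\Gamma^1_0$. Comparing $\Gamma^1_0$ with the complement of a small ball, using Proposition 3.1 and (3.4), gives $O^2_0\supset\mathcal D\setminus\Gamma^1_0$.

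Take a compact subflow with $N_{t_0}\subset O^i_{t_0}$. A small thickening of it, continued slightly beyond $t_1$, is still a subflow starting in $O^i_{t_0}$. By compactness and Lemma 4.1, $N_{t_1}\subset O^i_{t_1}$. Thus $O^i$ is a barrier and contains $G^i$. ∎

*Proof of Theorem 3.4(i).* If $\Sigma$ is not stationary, we may assume by symmetry that $v:=v^2(N^2)$ satisfies $v(x_0)=2c>0$ at some point. For small $t_1$ and $0<\delta<ct_1/2$, the territories
$$N_t=\{s\le-\delta+t(v-c)\},\qquad0\le t\le t_1,$$
form a subflow for Player 2. Eventually $N_0\subset\Gamma^2$.

An MNE is a constant best-response sequence, so Lemma 4.1 gives $N_t\subset\Gamma^2$ for all $t=n\varepsilon^\alpha\le t_1$. Hence $\Gamma^2$ eventually contains the point $(x_0,ct_1/4)$. That point is eventually interior to $\Gamma^1$, a contradiction. ∎

## 5. Case Study: Local Advantage

Suppose that $\Sigma=\{\ell^1=\ell^2\}$ is compact and nonempty, and that $\nabla(\ell^1-\ell^2)\neq0$ on it. On $U^i=\{\ell^i<\ell^j\}$, player $i$ has the lower ratio $K^i/\pi^i$ to leading order. This is the multi-factor version of the setting of [LL], where $X$ determines who is locally favored.

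**Corollary 5.1.** *For all small $\varepsilon$ there is an MNE in which $\Gamma^i$ agrees with $U^i$ outside an $O(\varepsilon)$-neighborhood of $\Sigma$.*

*Suppose also that $U^1,U^2$ are connected, and fix an open ball in each. For every compact $F^i\subset U^i$ and all small $\varepsilon$, every MNE in which each $\Gamma^i$ contains its ball satisfies $\Gamma^i\supset F^i$.*

*Proof.* The first claim is Theorem 3.4(ii). For the second, every small closed ball in $U^i$ has $v^i>0$. Any smooth deformation of such a ball within $U^i$ is therefore a subflow when run slowly enough. Cover $F^i$ by finitely many small open balls. Deform a closed ball inside the given one into a slight enlargement of each of them, and apply Lemma 4.1. ∎

So once each player holds some fixed open set where she is favored, the limiting division of the state space is unique. It does not depend on the drift, the volatility or the discount rate.

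## 6. Case Study: Identical Firms

Let $\pi^1=\pi^2=1$ and $K^1=K^2=\varepsilon^2$. The factor affects neither profits nor costs, and only coordinates the players. The speed is $v^i=-\frac13(\kappa+2\mu\cdot\nu)$.

### 6.1 Mean-reverting Factor

Let $dX_t=-\frac12X_t\,dt+dW_t$ in $\mathbb R^d$. Then $v^i=-\frac13(\kappa-x\cdot\nu)$. Up to the factor $\frac13$, best-response iteration follows Huisken's rescaled mean curvature flow [H]. Every limit frontier is a compact self-shrinker, that is, a solution of $\kappa=x\cdot\nu$.

On the sphere of radius $\sqrt{d-1}$, (3.7) gives $\mathcal J=\frac13(\Delta_\Sigma+2)$. The eigenvalues of $-\Delta_\Sigma$ are $0,1,2d/(d-1),\dots$, and none equals $2$. Hence for small $\varepsilon$ there is an MNE in which one firm switches near the mean and the other in the tails. This frontier is unstable for the flow, since $\mathcal J$ has positive eigenvalues.

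### 6.2 Abundance of Equilibria

**Corollary 6.1.** *Let $3\le d\le7$, and let $X$ be Brownian motion for a Baire-generic smooth metric on the sphere $S^d$. Then the limit frontiers are exactly the closed embedded minimal hypersurfaces, and their union is dense. For every $n$, the game has at least $n$ MNEs for all sufficiently small $\varepsilon$.*

*Proof.* Stationarity means $\kappa=0$, and every closed embedded hypersurface of $S^d$ bounds a territory. For generic metrics, no closed minimal hypersurface has a nontrivial Jacobi field [W]. For generic metrics in these dimensions, the union of the closed smooth embedded minimal hypersurfaces is dense [IMN], so there are infinitely many. Apply Theorem 3.4. Distinct frontiers give distinct equilibria for small $\varepsilon$. ∎

## 7. Conclusion

With two regimes and small costs, the multi-factor switching game is governed by the speed (2.1). It describes best-response iteration, and its zeros locate the equilibria that have smooth compact frontiers.

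We have not classified equilibria without such a frontier, nor proved uniqueness at fixed $\varepsilon$. The construction does not cover degenerate frontiers, or the case $\alpha=1$ with the players on their unfavorable sides. Longer ladders of regimes and noncompact frontiers are also left open.

## Appendix A. Proof of Proposition 3.1

We omit the index $i$ and put $\Omega=\mathcal D\setminus B$ and $\mathcal G\varphi(x)=\mathbb E_x\int_0^{\tau_B}e^{-rt}\varphi(X_t)\,dt$. A point is *regular* for a set if the hitting time from that point is zero almost surely.

We use two classical facts about elliptic diffusions; see [BG]. The irregular points of a closed set form a polar set. Also, $r$-excessive functions are lower semicontinuous, and right-continuous along paths.

**Construction.** Let $\chi_n(u)=\min(nu^+,1)$, and consider
$$y_n=\mathbb E_\cdot\big[e^{-r\tau_B}K(X_{\tau_B})\big]-\mathcal G\big(q\chi_n(y_n)\big).$$
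By the resolvent identity, we may raise the discount rate by $c=n\sup q$ and add the source $cy_n$. The map $u\mapsto cu-q\chi_n(u)$ is $c$-Lipschitz. The new equation is therefore a contraction on bounded functions and has a solution.

If $y_n(x)<0$ at some $x\in\Omega$, stop at the earlier of $\tau_B$ and the first zero of $y_n(X)$. No source acts before that time, so $y_n(x)\ge0$, a contradiction. At regular points of $B$ we have $y_n=K$. At the other points of $B$, the Markov property at times $t\downarrow0$ gives $y_n\ge0$.

Along a subsequence $\chi_n(y_n)\to\chi$ weakly-$*$ in $L^\infty$. The kernel of $\mathcal G$ has a density, so $y_n\to y\ge0$ pointwise. On $\Omega$ we have $y\in W^{2,p}_{loc}$ and $(\mathcal L-r)y=q\chi$.

Clearly $\chi=1$ a.e. on $\{y>0\}$. On $\{y=0\}$ we have $(\mathcal L-r)y=0$ a.e., so $\chi=0$ there. With $\mathcal C=\mathcal C^i(B)$, Dynkin's formula for $K$ now gives
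$$K-y=\mathcal G(\pi-q\mathbf 1_{\mathcal C}).\tag{A.1}$$

**Parts (i) and (ii).** The strong Markov property and $y,q\ge0$ give the inequality $\ge$ in (3.1). Equality holds at the first zero of $y(X)$. By Dynkin's formula, (3.1) is equivalent to
$$(K-y)(x)=\inf_\tau\mathbb E_x\Big[\int_0^{\tau\wedge\tau_B}e^{-rt}\pi(X_t)\,dt+e^{-r\tau}K(X_\tau)\mathbf 1_{\{\tau<\tau_B\}}\Big].$$
The right side decreases as $B$ grows, which proves the monotonicity of $\mathcal C^i$.

By (A.1), $|K-y|\le C(1-\mathbb E_\cdot e^{-r\tau_B})$. This bound tends to zero at regular points of $B$, by lower semicontinuity. Since $K>0$, no such point lies in $\mathcal C$. Hence $\mathcal C\cap B$ is polar.

By (A.1), $K-y$ is a difference of bounded excessive functions, so $y(X)$ is right-continuous. Since $\tau_{\mathcal C}=\tau_{\mathcal C\setminus B}$ almost surely, it follows that
$$y(X_{\tau_{\mathcal C}})=0\quad\text{on }\{\tau_{\mathcal C}<\infty\}.\tag{A.2}$$

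**Part (iii).** Define the bounded functions
$$V_{\rm trail}=\mathbb E_\cdot\int_0^\infty e^{-rt}(q\mathbf 1_{\mathcal C})(X_t)\,dt,\qquad V_{\rm lead}=V_{\rm trail}+K-y.$$
By (A.1) and the strong Markov property, for every stopping time $\tau$,
$$V_{\rm lead}(x)=\mathbb E_x\Big[\int_0^{\tau_B}e^{-rt}\pi(X_t)\,dt+e^{-r\tau_B}V_{\rm trail}(X_{\tau_B})\Big],$$
$$V_{\rm trail}(x)=\mathbb E_x\Big[\int_0^{\tau}e^{-rt}(q\mathbf 1_{\mathcal C})(X_t)\,dt+e^{-r\tau}(V_{\rm lead}-K+y)(X_\tau)\Big].$$
Apply the conditional forms of these identities alternately along an admissible strategy with switching times $\sigma_n$. With $V$ the function for the initial regime, we obtain
$$V-J=\mathbb E\Big[\int_0^\infty e^{-rt}(q\mathbf 1_{\mathcal C})(X_t)\mathbf 1_{\{i\text{ trails at }t\}}\,dt+\sum_ne^{-r\sigma_n}y(X_{\sigma_n})\Big]\ge0.\tag{A.3}$$

For the strategy $\mathcal C$, the integral vanishes, and so does the sum by (A.2). The same identity stopped after finitely many switches bounds $\mathbb E\sum_ne^{-r\sigma_n}K(X_{\sigma_n})$. Since $K$ is bounded away from zero, the switches do not accumulate. So $\mathcal C$ is a best response.

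Let $\Gamma$ be any best response. Starting from a point of $\operatorname{int}\mathcal C\setminus\Gamma$ while trailing would make the integral in (A.3) positive. Hence $\operatorname{int}\mathcal C\subset\Gamma$.

At a regular point $x$ of $\Gamma$ the player switches at once, so $y(x)=0$ by (A.3). Then $x\in\mathcal C$, or $x$ is an irregular point of $B$. Thus $\Gamma\setminus\mathcal C$ is polar. It is relatively open in $\Gamma$, and therefore empty. ∎

## Appendix B. Proof of Theorem 3.4(ii)

In both cases $\ell^1=\ell^2=:\ell$ on $\Sigma$. Also $\mathcal J$ is a bijection of $C^\infty(\Sigma)$; for $\alpha=2$ this holds because it is elliptic of index zero.

### B.1 An equilibrium to all orders

Apply (3.6) to the territory $\{s\le h\}$. By (3.4) and monotonicity, the series computed in the two coordinate systems describe the same set $\mathcal C^2(\mathcal C^1(\{s\le h\}))$. Hence
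$$R^2R^1[h]=h+\varepsilon^\alpha\big(F_0[h]+\varepsilon F_1[h]+\cdots\big),\qquad F_0[h]=\sqrt{\gamma_h}\;v^2(\{s\le h\}).\tag{B.1}$$
Here $F_0[0]=0$ and $DF_0[0]=\mathcal J$.

Insert $b=\sum_{n\ge1}\varepsilon^nb_n$ into $R^2R^1[b]=b$. Each order expresses $\mathcal Jb_n$ in terms of $b_1,\dots,b_{n-1}$, so there is a formal solution. Put $a=R^1[b]$.

By Borel's lemma we realize these series, and the associated profiles $Y^1,Y^2$, as functions smooth in all variables including $\varepsilon$. Then
$$b=O(\varepsilon),\qquad a=b+\varepsilon w,\qquad w=\ell+O(\varepsilon).$$
For both players, (3.2) and $P=0$ hold up to $O(\varepsilon^\infty)$ in every $C^n$ norm, the latter for $-1\le z\le2$. Let $\bar y^1,\bar y^2$ be the corresponding smooth functions on this wider strip.

### B.2 The linearized best response

For $\eta$ on $\Sigma$, let $\psi$ solve
$$(\mathcal L-r)\psi=0\ \text{ in }\{b<s<a\},\qquad\psi|_{s=b}=\eta\,\partial_s(K^1-\bar y^1),\qquad\psi|_{s=a}=0,$$
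and set
$$T_1\eta=-\frac{\partial_s\psi}{\partial_s^2\bar y^1}\Big|_{s=a}.$$
Define $T_2$ by exchanging the players and the roles of $a$ and $b$. Everything stated below for Player 1 holds symmetrically for Player 2.

We rewrite this in the variables $(x,z)$, with $z=(s-b)/(\varepsilon w)$. Let $\mathcal A=-\ell^2\Delta_\Sigma$, which is self-adjoint and nonnegative on $L^2(\Sigma,\ell^{-2}d\mathrm{vol})$. On $s=b$ we have $\partial_s(K^1-\bar y^1)=\varepsilon\omega$, where $\omega=2\pi^1\ell+O(\varepsilon)$. Put $\psi=\varepsilon\omega(x)\varphi$. Using $\nabla b=O(\varepsilon)$, we obtain
$$\mathcal P\varphi:=\varphi_{zz}-\varepsilon^2\mathcal A\varphi+\varepsilon\mathcal E\varphi=0,\qquad\varphi|_{z=0}=\eta,\qquad\varphi|_{z=1}=0,\tag{B.2}$$
$$T_1\eta=-(1+\varepsilon e)\,\varphi_z|_{z=1}.$$
Here $e(\varepsilon,x)$ is smooth. The operator $\mathcal E$ has order two in $(\partial_z,\varepsilon\nabla_\Sigma)$, with coefficients smooth in $(\varepsilon,x,z)$.

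The problem is uniformly elliptic once $x$ is rescaled by $\varepsilon$. By the maximum principle for $\psi$ and boundary estimates, $T_1$ is bounded on $C^0(\Sigma)$ uniformly in $\varepsilon$.

**Lemma B.1.** *There is an exponent $c$ such that, for every $\beta\ge c$ and all small $\varepsilon$, the bound $\|\eta\|_{C^6}\le\varepsilon^\beta$ implies that $\mathcal C^1(\{s\le b+\eta\})$ equals $\{s\ge a+T_1\eta\}$ up to $\varepsilon^{2\beta-c}$.*

*Proof.* The exponent $c$ may increase during the proof but does not depend on $\beta$. Rescaled Schauder estimates give $\|\psi\|_{C^5}+\|\zeta\|_{C^4}\le\varepsilon^{\beta-c}$, where $\zeta=T_1\eta$. Extend $\psi$ to the wider strip with a bound of the same form.

Consider $\tilde y=\bar y^1+\psi$ on $\{b+\eta\le s\le a+\zeta\}$. By the definitions of $\psi$ and $\zeta$, the first-order terms cancel in the Taylor expansions of
$$(\tilde y-K^1)|_{s=b+\eta},\qquad\tilde y|_{s=a+\zeta},\qquad\partial_s\tilde y|_{s=a+\zeta}.$$
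All three are therefore $O(\varepsilon^{2\beta-c})$ in $C^2(\Sigma)$.

The function $(\mathcal L-r)\psi$ vanishes on the old strip and has Lipschitz constant $O(\varepsilon^{\beta-c})$. It is therefore $O(\varepsilon^{2\beta-c})$ on the new strip.

Subtract from $\tilde y$ a quadratic polynomial in $s$ that removes the three boundary errors. In the coordinates of the new strip, (3.2) now holds exactly and $P=O(\varepsilon^{2\beta-c})$. The data are bounded in $C^2$ once $\beta\ge c$. Apply Lemma 3.2. ∎

**Lemma B.2.** *For fixed $\eta\in C^\infty(\Sigma)$, uniformly on $\Sigma$,*
$$T_2T_1\eta=\eta+\varepsilon^\alpha\mathcal J\eta+O(\varepsilon^{\alpha+1}).$$

*Proof.* Take a large integer $\beta$ and $n=2\beta$. Describe the response to $\{s\le b+\varepsilon^\beta\eta\}$ both by Lemma B.1 and by (3.4). Comparing the two and dividing by $\varepsilon^\beta$ gives
$$T_1\eta=DR^1_n[b]\eta+O(\varepsilon^3)\quad\text{in }C^0,$$
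uniformly for $\eta$ in bounded subsets of $C^\infty$. The same holds for $T_2$, which is uniformly bounded on $C^0$. Hence $T_2T_1\eta=DR^2_n[a]\,DR^1_n[b]\eta+O(\varepsilon^3)$. Now differentiate (B.1) at $h=b=O(\varepsilon)$. ∎

### B.3 Inverting the linearized equation

Let $H^n_\varepsilon$ denote Sobolev norms formed with $\partial_z$ and $\varepsilon\nabla_\Sigma$. For functions on $\Sigma$ put
$$\|\eta\|=\|(1+\varepsilon^2\mathcal A)\eta\|_{L^2},\qquad\|\eta\|_*=\|(1+\mathcal A)^{1/2}\eta\|.$$
The first norm is uniformly equivalent to that of $H^2_\varepsilon$. Multiplication by a smooth function is uniformly bounded in both.

**Lemma B.3.** *For small $\varepsilon$, the operator $I-T_2T_1$ is invertible on $H^2(\Sigma)$, and its inverse is $O(\varepsilon^{-2})$ in the norm $\|\cdot\|$.*

*Proof.* **Step 1: elliptic estimates.** If $\varphi$ vanishes at $z=0,1$, then $\|\varphi\|_{H^2_\varepsilon}\le C\|\mathcal P\varphi\|_{L^2}$. For $\partial_z^2-\varepsilon^2\mathcal A$ this follows by expanding in a sine series and in eigenfunctions of $\mathcal A$. The term $\varepsilon\mathcal E$ is then absorbed. Local regularity near $z=1$ and the trace theorem give, for such $\varphi$,
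$$\big\|\varphi_z|_{z=1}\big\|\le C\big(\|\mathcal P\varphi\|_{L^2}+\|\mathcal P\varphi\|_{H^2_\varepsilon(z>1/2)}\big).\tag{B.3}$$

For the solution of (B.2), subtracting $(1-z)\eta$ gives $\|\varphi\|_{H^2_\varepsilon}\le C\|\eta\|$. Local regularity near $z=1$ then yields
$$\|T_i\eta\|_{H^n_\varepsilon}\le C_n\|\eta\|\quad\text{for every }n.\tag{B.4}$$
In particular $T_2T_1$ is compact. It therefore suffices to prove that $\|(I-T_2T_1)\eta\|\ge c\varepsilon^2\|\eta\|$ for some $c>0$.

**Step 2: comparison with a multiplier.** Let $\xi=\varepsilon\sqrt{\mathcal A}$ and $S=\xi/\sinh\xi$. We claim that there are smooth functions $p_i$ on $\Sigma$ such that
$$\|(T_i-S)\eta\|\le C\varepsilon\|\eta\|,\qquad\|(T_i-S-\varepsilon p_i)\eta\|\le C\varepsilon^2\|\eta\|_*.\tag{B.5}$$

Without the term $\varepsilon\mathcal E$, the solution of (B.2) is
$$\varphi_0=\frac{\sinh((1-z)\xi)}{\sinh\xi}\,\eta,\qquad-\partial_z\varphi_0|_{z=1}=S\eta.$$
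It satisfies $\|\varphi_0\|_{H^2_\varepsilon}+\|\varphi_0\|_{H^4_\varepsilon(z>1/2)}\le C\|\eta\|$. Since $\mathcal P(\varphi-\varphi_0)=-\varepsilon\mathcal E\varphi_0$, estimate (B.3) gives the first bound.

On the spectral subspace $\{\xi>1\}$ we have $\|\eta\|\le\varepsilon\|\eta\|_*$, so there the second bound follows from the first. On $\{\xi\le1\}$ we have
$$\|\varphi_0-(1-z)\eta\|_{H^4_\varepsilon}+\|\varepsilon\nabla\eta\|_{H^3_\varepsilon}\le C\varepsilon\|\eta\|_*.$$
Let $g(x,z)$ be the value at $\varepsilon=0$ of $\mathcal E$ applied to the function $1-z$. Let $\chi$ solve $\chi_{zz}=-g$ with $\chi=0$ at $z=0,1$. In $H^2_\varepsilon$,
$$\mathcal E\varphi_0=g\eta+O(\varepsilon\|\eta\|_*),\qquad\mathcal P(\chi\eta)=-g\eta+O(\varepsilon\|\eta\|_*).$$
Thus $\mathcal P(\varphi-\varphi_0-\varepsilon\chi\eta)=O(\varepsilon^2\|\eta\|_*)$. Apply (B.3), together with $\|(S-1)\eta\|\le C\varepsilon\|\eta\|_*$, which holds for all $\eta$. This proves the second bound, with $p_1=e|_{\varepsilon=0}-\chi_z|_{z=1}$.

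**Step 3: composition.** Put $p=p_1+p_2$ and
$$\Lambda=\varepsilon^{-2}(1-S^2),\qquad Q=\varepsilon^{-2}(T_2T_1-S^2-\varepsilon p),$$
so that
$$\varepsilon^{-2}(I-T_2T_1)=\Lambda-\varepsilon^{-1}p-Q.\tag{B.6}$$
Composing the estimates (B.5) gives $\|Q\eta\|\le C\varepsilon^{-1}\|\eta\|$ and $\|Q\eta\|\le C\|\eta\|_*$.

As a function of $\mathcal A$, the operator $\Lambda$ is comparable to $\min(\mathcal A,\varepsilon^{-2})$. Splitting the spectrum at $\xi=1$ therefore gives
$$\|Q\eta\|\le C\|(1+\Lambda)^{1/2}\eta\|.\tag{B.7}$$
Finally, Lemma B.2 with $\eta=1$ identifies $p$. If $\alpha=1$, then $p=\partial_\nu(\ell^1-\ell^2)<0$. If $\alpha=2$, then $p=0$.

**Step 4: the case $\alpha=1$.** The commutator of $\varepsilon^2\mathcal A$ and $p$ is $O(\varepsilon)$ from $H^2_\varepsilon$ to $L^2$. So, in the inner product of $\|\cdot\|$, we have $\langle-p\eta,\eta\rangle\ge c\|\eta\|^2$. By (B.7) and Young's inequality,
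$$\langle(\Lambda-\varepsilon^{-1}p-Q)\eta,\eta\rangle\ge(c\varepsilon^{-1}-C)\|\eta\|^2,$$
which is enough.

**Step 5: the case $\alpha=2$.** If the bound fails, there are $\varepsilon\to0$ and $\eta_\varepsilon$ with $\|\eta_\varepsilon\|=1$ and $\|(\Lambda-Q)\eta_\varepsilon\|\to0$. By (B.7) and interpolation,
$$\|\Lambda\eta_\varepsilon\|\le C\|(1+\Lambda)\eta_\varepsilon\|^{1/2}+o(1),$$
so $\|\Lambda\eta_\varepsilon\|$ is bounded.

Let $\Pi_L$ be the spectral projection of $\mathcal A$ onto $[0,L]$, which has finite rank. For $1\le L\le\varepsilon^{-2}$,
$$\|(1+\Lambda)^{1/2}(I-\Pi_L)\eta_\varepsilon\|\le CL^{-1/2}.\tag{B.8}$$
Hence a subsequence converges in $L^2$ to some $\eta_0\ne0$.

For $L'\le L$ we have $\Pi_{L'}\Lambda(I-\Pi_L)=0$. By (B.7) and (B.8),
$$\|\Pi_{L'}(\Lambda-Q)\Pi_L\eta_\varepsilon\|\le o(1)+CL^{-1/2}.$$
By (B.6) and Lemma B.2, $\Lambda-Q\to-\mathcal J$ on the range of $\Pi_L$. Therefore $\|\Pi_{L'}\mathcal J\Pi_L\eta_0\|_{L^2}\le CL^{-1/2}$.

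Let $L\to\infty$. Since $L'$ is arbitrary, $\mathcal J\eta_0=0$ in distributions. By elliptic regularity $\eta_0$ is smooth, contradicting $\ker\mathcal J=\{0\}$. ∎

### B.4 Regularity of the exact best response

We use the regularity theorem for flat free boundaries of Caffarelli and Kinderlehrer–Nirenberg [C, KN]; see also [F, Chapter 2].

> For each $n$ there are $\delta_n,C_n>0$ with the following property. Let $u\ge0$ be a strong solution of $\mathcal L'u=q'\mathbf 1_{\{u>0\}}$ in the unit ball of $\mathbb R^d$. Suppose that the coefficients of the linear operator $\mathcal L'$ and the function $q'$ are smooth, and $\delta_n$-close in $C^{n+2}$ to those of $\Delta$ and to $1$. If $|u-\frac12(x_d^-)^2|\le\delta_n$, then in the ball of radius $\frac12$ the set $\{u=0\}$ is the epigraph of a smooth function with $C^n$ norm at most $C_n$.

Let $\|\eta\|_{C^6}\le\varepsilon^\beta$ with $\beta$ large, and let $y$ be the function of Proposition 3.1 for the set $\{s\le b+\eta\}$. By Lemma 3.2, as applied in Lemma B.1,
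$$y=\pi^1(x_0,0)\big((a(x_0)-s)^+\big)^2+o(\varepsilon^2)$$
on the ball of radius $\varepsilon\ell(x_0)/2$ around $(x_0,a(x_0))$, uniformly in $x_0$ and $\eta$.

After rescaling this ball to unit size and normalizing $y$, the quoted theorem applies. Together with Lemma B.1 it gives
$$\mathcal C^1(\{s\le b+\eta\})=\{s\ge a+\Phi_1(\eta)\},\qquad\|\Phi_1(\eta)\|_{C^n}\le C_n\varepsilon^{-n},\tag{B.9}$$
for each fixed $n$ and small $\varepsilon$, with $\Phi_1(\eta)$ smooth.

For fixed $\varepsilon$, the map $\Phi_1$ is continuous into $C^{n-1}$. Indeed, let $\eta_l\to\eta$ in $C^6$. The functions $y_l$ converge to $y$, by $W^{2,p}$ estimates up to the boundary and uniqueness for the obstacle problem.

Let $f$ be a $C^{n-1}$ limit point of $a+\Phi_1(\eta_l)$. Then $y=0$ above the graph of $f$. Between the graphs of $b+\eta$ and $f$ we have $(\mathcal L-r)y=q^1>0$, so the zero set of $y$ has no interior point there. That zero set is the epigraph of a continuous function, so $f=a+\Phi_1(\eta)$.

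Define $\Phi_2$ in the same way by $\mathcal C^2(\{s\ge a+\zeta\})=\{s\le b+\Phi_2(\zeta)\}$.

### B.5 The fixed point

For $u=(\eta,\zeta)$ set
$$\Phi(u)=(\Phi_2(\zeta),\Phi_1(\eta)),\qquad\mathbb Tu=(T_2\zeta,T_1\eta),\qquad\mathcal N=\Phi-\mathbb T.$$
Fix $n$ with $H^n(\Sigma)\subset C^6(\Sigma)$, where Sobolev norms are now unscaled. Below, $c$ is an exponent that does not depend on $\beta$.

By Lemma B.3, $(I-\mathbb T)^{-1}$ exists and is $O(\varepsilon^{-2})$ in the norm $\|\cdot\|$. The identity $(I-\mathbb T)^{-1}=I+\mathbb T(I-\mathbb T)^{-1}$ and (B.4) bound its norm on $H^n$ by $\varepsilon^{-c}$.

On the ball $\mathcal B=\{\|u\|_{H^n}\le\varepsilon^\beta\}$, Lemma B.1, (B.4) and (B.9) give
$$\|\mathcal N(u)\|_{L^2}\le\varepsilon^{2\beta-c},\qquad\|\mathcal N(u)\|_{H^{4n}}\le\varepsilon^{-c}.$$
By interpolation, $\|\mathcal N(u)\|_{H^n}\le C\varepsilon^{3\beta/2-c}$.

Fix $\beta>4c$. For small $\varepsilon$, the map $(I-\mathbb T)^{-1}\mathcal N$ sends $\mathcal B$ into itself. It is continuous by Section B.4 and compact by the $H^{4n}$ bound. Schauder's theorem gives a fixed point $u=(\eta,\zeta)$, and the fixed-point equation is exactly $u=\Phi(u)$.

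Put $a_\varepsilon=a+\zeta$ and $b_\varepsilon=b+\eta$. These functions are smooth by (B.9) and have the stated asymptotics. The regions $\Gamma^1=\{s\ge a_\varepsilon\}$ and $\Gamma^2=\{s\le b_\varepsilon\}$ satisfy $\Gamma^1=\mathcal C^1(\Gamma^2)$ and $\Gamma^2=\mathcal C^2(\Gamma^1)$. By Proposition 3.1(iii) they form an MNE. ∎
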